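# Polylogarithmic Limits on the Speed-up of Delayed Acceptance Random Walks for Log-concave Posteriors

Claude

*Autonomous unpublished manuscript*

**Summary.** The adaptive delayed acceptance Metropolis-Hastings algorithm (ADAMH) of Cui, Fox and O'Sullivan screens proposals with a reduced order model that costs a fraction $\eta$ of the forward model. Its speed-up formula leaves room for a gain of $1/\eta$. We show that for every log-concave posterior, in every dimension, the gain over a tuned adaptive Metropolis chain is at most polylogarithmic in $1/\eta$. The comparison is made at stationarity, with adaptation frozen, for Gaussian random walk proposals and linear statistics. Let $L=\log(e+1/\eta)$. The largest autocorrelation time, measured in computing cost, falls by a factor of at most $CL^3$, whatever the error model. The factor is at most $CL^2$ if the first step passes at least half as many proposals as Metropolis-Hastings would accept, and a high dimensional cube attains this order. If the proposal covariance is proportional to the posterior covariance, no single linear statistic gains more than $CL^6$. For squared jump distance, compared with the best symmetric random walk, we find the exact limit.

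**Keywords:** adaptive MCMC, delayed acceptance, reduced order models, log-concave distributions, lower bounds

## 1. Introduction

### 1.1. Overview

Sample-based inference for an inverse problem is limited by the time $t$ of one forward model run. Delayed acceptance (Christen and Fox, 2005) first tests each proposal with a reduced order model (ROM), which takes time $t^*=\eta t$. Cui et al. (2011, 2019) added two kinds of adaptation. One learns the error of the ROM. The other learns the proposal covariance, as in the adaptive Metropolis algorithm (AM) of Haario et al. (2001). They measure the speed-up over Metropolis-Hastings (MH) by

$$\frac{\tau}{\tau^*}\,\frac1{\hat\alpha+\eta},\tag{1}$$

where $\tau$ and $\tau^*$ are the integrated autocorrelation times (IACTs) of MH and ADAMH, and $\hat\alpha$ is the first step acceptance rate. Section 3.5 of their 2011 report observes that $\hat\alpha$ can be lowered at some statistical price. If that price were small, better error models would carry (1) towards $1/\eta$.

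We show that the price is large when the posterior is log-concave and the competing MH chain also has an adapted proposal covariance. For Gaussian proposals and the largest IACT of a linear statistic, the speed-up is at most $CL^3$ for every approximation. It is at most $CL^2$ when ADAMH retains a fixed fraction of the moves of MH, as it is designed to do (Theorem 1). The latter order is attained (Theorem 4). Theorem 2 treats each linear statistic separately, for proposals shaped by AM. Theorem 3 gives the exact limit for squared jump distance.

The closest earlier results are high dimensional limits for smooth product targets. Banterle et al. (2019, Lemma 4) compute the jump distance per unit cost with an exact surrogate, and their formula grows like $\log(1/\eta)$ when optimized. Sherlock et al. (2021) obtain a diffusion limit with random surrogate errors of product form. The acceptance rates found by Neal et al. (2012) for discontinuous product targets suggest the order $L^2$ of our example. Our upper bounds assume no product form, no smoothness and no model for the error, and they hold in each finite dimension.

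We also need to bound the IACT of the competing chain. Andrieu et al. (2024) and Liu and Tong (2026) give spectral gaps in terms of regularity constants of the potential. We require an estimate that is sharp for each target, so we prove one as an auxiliary lemma. It borrows the speedy walk of Kannan et al. (1997), the epigraph lifting used by Kook and Vempala (2025), and the Cauchy-Schwarz idea behind the comparison of spread and magnitude in Willerton (2015). The constants are free of dimension because of the recent proof of the Kannan-Lovász-Simonovits (KLS) conjecture (Bizeul et al., 2026).

### 1.2. Outline of this paper

Section 2 defines the chains and their efficiencies. Section 3 proves the limits on the speed-up. Section 4 gives an example that attains the order $L^2$, and shows that two of the assumptions are needed. Section 5 discusses what remains open.

## 2. Delayed acceptance and its efficiency

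Throughout, $0<\eta\le1$ and $L=\log(e+1/\eta)$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\gamma_s$ for the density of $N(0,s^2I)$ and $Z$ for a standard Gaussian vector.

### 2.1. The algorithms

Let $\pi$ be the posterior density on $\mathbb R^d$. With its adaptation indices fixed, random walk ADAMH is the following chain.

ALGORITHM 1. *Delayed acceptance with a symmetric increment law $q$*

*Given $X_n=x$:*

*(a) Draw $z\sim q$ and put $y=x+z$.*

*(b) With probability $\alpha(x,y)=\min[1,\pi^*_x(y)/\pi^*_x(x)]$, go to (c). Otherwise stay at $x$.*

*(c) Run the forward model. Move to $y$ with probability $\min[1,\pi(y)\alpha(y,x)/\{\pi(x)\alpha(x,y)\}]$, and otherwise stay at $x$.*

Our upper bounds use only that $\alpha$ is measurable with values in $[0,1]$. They therefore cover Approximations 1–5 of Cui et al. (2011), at every value of the learned mean and covariance, and any other error model. Define

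$$O(z)=\int\min\{\pi(x),\pi(x+z)\}\,dx,$$

$$A(z)=\int\min\{\pi(x)\alpha(x,x+z),\,\pi(x+z)\alpha(x+z,x)\}\,dx .$$

These are the stationary probabilities that MH and Algorithm 1 accept the increment $z$. Both are even, and $A\le O$. Put

$$a=\int O\,dq,\qquad w=\hat\alpha+\eta,\qquad D=\int zz^TA(z)\,q(dz).$$

Thus $a$ is the acceptance rate of MH with the same proposal, and $D$ is the second moment matrix of one jump. As in (1), an iteration of Algorithm 1 costs $wt$ and an iteration of MH costs $t$. Note that $\int A\,dq\le\min(a,w)$.

The *reference chain* is MH with increments $N(0,s^2\,\mathrm{Cov}_\pi)$, at any scale $s$ for which its acceptance rate lies in $[0.1,0.6]$. This is the kernel at which AM aims, tuned to the range recommended by Cui et al. (2011).

### 2.2. Performance measures

For a reversible chain with Dirichlet form $\mathcal E$, and a statistic $h$ with mean zero and variance one, the IACT $1+2\sum_{n\ge1}\mathrm{Corr}\{h(X_0),h(X_n)\}$ satisfies

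$$\mathrm{IACT}+1=2\sup_g\{2\pi(hg)-\mathcal E(g)\}\tag{2}$$

(Caracciolo et al., 1990). Bounded $g$ suffice. Write $\tau(h)$ for the IACT of the reference chain and $\tau^*(h)$ for that of Algorithm 1. Let $\bar\tau$ and $\bar\tau^*$ be their suprema over linear $h$. The speed-up factors are

$$S(h)=\frac{\tau(h)}{w\,\tau^*(h)},\qquad \bar S=\frac{\bar\tau}{w\,\bar\tau^*}.$$

They are invariant under affine changes of coordinates. We may therefore take $\pi$ to be *isotropic*, with mean zero and covariance $I$, and take $h(x)=v^Tx$ with $|v|=1$.

For Gaussian $q$ we have

$$\tau^*(h)\ge 2/(v^TDv).\tag{3}$$

Indeed, $\min\{\pi(x),\pi(y)\}q(y-x)$ is a product of positive semidefinite kernels, so MH has $\mathcal E(h)\le1$. Algorithm 1 has a smaller Dirichlet form. Multiples of $h$ in (2) then give $\tau^*(h)\ge2/\mathcal E(h)-1\ge1/\mathcal E(h)$, and $\mathcal E(h)=v^TDv/2$. Taking $\alpha\equiv1$ shows that (3) also applies to MH.

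### 2.3. Log-concave distributions

Suppose that $\pi=e^{-V}$, with $V$ convex and lower semicontinuous. We use the following known facts.

(F1) Marginals of log-concave functions are log-concave (Prékopa, 1973). Conditioning $N(x,s^2I)$ on a convex set gives covariance at most $s^2I$ (Brascamp and Lieb, 1976).

(F2) A log-concave density on $\mathbb R$ with standard deviation $\sigma$ has maximum between $1/(\sqrt{12}\sigma)$ and $1/\sigma$. It gives mass at least $1/e$ to each side of its mean. If it is even, its first absolute moment is at least $\sigma/\sqrt2$.

(F3) $\mathrm{Var}_\pi(V)\le d$ (Fradelizi et al., 2016).

(F4) An isotropic log-concave $\xi\in\mathbb R^k$ has $(E|\xi|^p)^{1/p}\le C(\sqrt k+p)$ for $p\ge1$ (Paouris, 2006).

(F5) Every log-concave probability $\nu$ satisfies $\mathrm{Var}_\nu(f)\le C\|\mathrm{Cov}_\nu\|_{op}\int|\nabla f|^2d\nu$ for Lipschitz $f$ (Bizeul et al., 2026, Theorem 1.1). Hence, for isotropic $\pi$ and $\pi(\mathcal A)\ge1/5$, we have $\pi\{\mathrm{dist}(\cdot,\mathcal A)>\Delta\}\le Ce^{-c\Delta}$ (Gromov and Milman, 1983).

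Using the earlier bound of Klartag (2023) in place of (F5) would cost a power of $\log(2d)$ in Theorems 1 and 2. For standard facts on convex bodies see Schneider (2014).

## 3. Limits on the speed-up factor

In this section $\pi$ is isotropic and log-concave.

### 3.1. Overlap and perimeter

For $u>\min V$ let $\Omega_u=\{V\le u\}$. These are convex bodies whose diameters grow at most linearly in $u$, and $\pi(x)=\int e^{-u}1_{\Omega_u}(x)\,du$. Let $\mu$ be the measure on unit normals $n$ obtained by integrating the surface area measure of $\Omega_u$ against $e^{-u}du$.

For a subspace $W$, let $\Pi_W$ be the orthogonal projection and $B_W$ the unit ball. Define

$$P=\int d\mu,\qquad P_W=\int|\Pi_Wn|\,d\mu,\qquad N(z)=\tfrac12\int|n^Tz|\,d\mu .$$

We call $P$ the perimeter of $\pi$. For smooth $V$ it equals $E_\pi|\nabla V|$. With $c_0=E|Z_1|/2<0.4$, we have $EN(\Pi_WZ)=c_0P_W$.

LEMMA 1.

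*(a) $O$ is log-concave, and $1-N(z)\le O(z)\le e^{-N(z)}$.*

*(b) $N(z)\ge|z|/\sqrt{12}$ and $P_W^2\ge\dim W/3$. In particular $P^2\ge d/3$.*

*(c) $\int e^{-u}\mathrm{vol}(\Omega_u+\epsilon B_W)\,du\le e^{\epsilon P_W}$ for $\epsilon\ge0$.*

*(d) If $q$ is Gaussian and $\Lambda$ is the covariance of the probability $\rho_0=Oq/a$, then $\int|\Lambda^{1/2}n|\,d\mu\le3\log(1/a)$.*

**Proof:** (a) We have $O(z)=\int e^{-u}\mathrm{vol}\{x:x,x+z\in\Omega_u\}\,du$, which is log-concave by (F1). Under translation by $\lambda z$, a chord of length $l$ parallel to $z$ loses overlap $\min(l,\lambda|z|)$. By Cauchy's projection formula, $\{1-O(\lambda z)\}/\lambda$ therefore increases to $N(z)$ as $\lambda\downarrow0$. Taking $\lambda=1$ gives the lower bound. The upper bound follows from $O(\lambda z)\ge O(z)^\lambda$ for $0<\lambda<1$.

(b) For unit $z$, the same formula gives $N(z)=\int_{z^\perp}\max_\lambda\pi(y+\lambda z)\,dy$. This is at least the maximum of the density of $z^Tx$, so (F2) applies. For the second claim use $E|\Pi_WZ|\ge2c_0\sqrt{\dim W}$.

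(c) The left side is log-concave in $\epsilon$ by (F1). At zero it has value $1$ and right derivative $P_W$, by the mixed volume formula.

(d) By (a), $\int e^Nd\rho_0\le1/a$, so $\int N\,d\rho_0\le\log(1/a)$. Since $\rho_0$ is even and log-concave, (F2) gives $|\Lambda^{1/2}n|\le\sqrt2\int|n^Tz|\,\rho_0(dz)$. Integrate against $\mu$. ■

### 3.2. The reference chain

LEMMA 2. *The reference chain has $cP^2\le\tau(h)\le CP^2$ for every linear $h$.*

**Proof:** Here $q=\gamma_s$ and $0.1\le a\le0.6$. Lemma 1(a) gives $a\ge1-c_0sP$, so $sP\ge1$. Also $\rho_0\le10q$, so the one dimensional marginals of $\rho_0$ have densities at most $4/s$. Thus $\Lambda\succeq cs^2I$ by (F2), and Lemma 1(d) gives $sP\le C$. By (3), $\tau(h)\ge2/s^2\ge cP^2$.

For the upper bound, define

$$k_u(x)=\int_{\Omega_u}\gamma_s(x-y)\,dy,\qquad \tilde\pi(dx,du)=e^{-u}1_{\Omega_u}(x)\,dx\,du,\qquad \nu=k_u(x)\,\tilde\pi .$$

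The measure $\nu$ is log-concave and has mass $a$. We prove that, for bounded $g$,

$$\inf_{b\in\mathbb R}\int(g-b)^2d\nu\le CP^2\mathcal E(g),\qquad\quad \int\frac{h^2}{k_u}\,d\tilde\pi\le C.\tag{4}$$

Since $\pi(hg)=\int h(g-b)\,d\tilde\pi$, Cauchy-Schwarz then gives $\pi(hg)^2\le CP^2\mathcal E(g)$. The lemma follows from (2).

*First inequality in (4).* Let $Y$ have law $N(x,s^2I)$ conditioned on $\Omega_u$, and put $G(x,u)=Eg(Y)$. Then $\nabla_xG=\mathrm{Cov}\{g(Y),Y\}/s^2$. By (F1),

$$s^2|\nabla_xG|^2+\{G-g(x)\}^2\le E\{g(Y)-g(x)\}^2.\tag{5}$$

The $\nu$-integral of the right side is $2\mathcal E(g)$.

Put $\chi(r)=6r(1-r)$ and $H(x,u)=\int_0^1G(x,u+r)\chi(r)\,dr$. This function is Lipschitz, and

$$\partial_uH=-\int_0^1\{G(x,u+r)-g(x)\}\chi'(r)\,dr.$$

The density of $\nu$ at $(x,u)$ is at most $e$ times its density at $(x,u+r)$ for $0\le r\le1$. Hence (5) and Jensen's inequality give

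$$\int\{s^2|\nabla_xH|^2+(\partial_uH)^2+(H-g)^2\}\,d\nu\le C\mathcal E(g).$$

Under $\tilde\pi$, the variable $u$ is $V(x)$ plus an independent standard exponential, so its variance is at most $d+1$ by (F3). As $\nu/a\le10\tilde\pi$, the covariance of $\nu/a$ in the coordinates $(x,u/\sqrt{d+1})$ is at most $20I$. By (F5), the variance of $H$ under $\nu/a$ is at most $C(s^{-2}+d)\mathcal E(g)$. The claim follows because $s^{-2}+d\le4P^2$.

*Second inequality in (4).* Fix $u$ and omit it from the notation. Put $\omega=1+|h|$ and $\sigma=s/\sqrt2\le C$. Let $R(y)$ be $y$ minus its nearest point in $\Omega$. This map is Lipschitz, and its derivative is almost everywhere symmetric with eigenvalues in $[0,1]$. Define

$$\phi=\omega\exp(\mathrm{div}R-|R|^2/\sigma^2).$$

For $x\in\Omega$ and $Y=x+\sigma Z$, Gaussian integration by parts and convexity of $\Omega$ give

$$\sigma^2E\,\mathrm{div}R(Y)=E(Y-x)^TR(Y)\ge E|R(Y)|^2.$$

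Also $E\log\omega(Y)\ge\log\omega(x)-\sigma$. Jensen's inequality yields $\phi*\gamma_\sigma\ge e^{-\sigma}\omega$ on $\Omega$.

Let $f=1_\Omega\,\omega/k$ and $Q=\int_\Omega\omega^2/k<\infty$. Then

$$\|f*\gamma_\sigma\|_2^2=\iint f(x)f(y)\gamma_s(x-y)\,dx\,dy\le\int f^2k=Q.$$

Therefore $e^{-\sigma}Q\le\int f\,(\phi*\gamma_\sigma)\le\|\phi\|_2Q^{1/2}$, and so $Q\le C\|\phi\|_2^2$.

Now change variables to $y'=y+(e^2-1)R(y)$, a Lipschitz bijection. Its Jacobian is at least $e^{2\,\mathrm{div}R}$, because $1+(e^2-1)\lambda\ge e^{2\lambda}$ on $[0,1]$. Writing $\delta=\mathrm{dist}(y',\Omega)=e^2|R(y)|$, we have $\omega(y)\le(1+\delta)\omega(y')$. Since $sP\le C$ and $P\ge c$,

$$\|\phi\|_2^2\le\int\omega(y')^2(1+\delta)^2e^{-4\delta^2/(e^4s^2)}dy'\le C\int\omega(y')^2e^{-2P\delta}dy'.$$

Integrating over $u$ gives $\int h^2k_u^{-1}d\tilde\pi\le C\int\omega^2m$, where

$$m(y)=\int \exp\{-u-2P\,\mathrm{dist}(y,\Omega_u)\}\,du .$$

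The function $m$ is log-concave and $m\ge\pi$. By Lemma 1(c), $\int m\le\int_0^\infty2Pe^{-2P\epsilon}e^{P\epsilon}d\epsilon=2$. After normalization, $m$ thus gives mass at least $3/8$ to $\{|h|\le2\}$. By (F2) this bounds the variance of $h$, and Chebyshev's inequality then bounds its mean. Hence $\int\omega^2m\le C$. ■

### 3.3. The slowest linear statistic

Put $\kappa=\max\{0,\log(a/w)\}$, so that $\kappa\le L$. This number is large only if the first step rejects most of the proposals that MH would accept.

THEOREM 1. *Let $\pi$ be log-concave. Consider Algorithm 1 with a nonsingular Gaussian increment law of any covariance, and with any approximation. Then*

$$w\,\bar\tau^*\ge\frac{cP^2}{(1+\kappa)L^2}\qquad\text{and}\qquad \bar S\le C(1+\kappa)L^2\le CL^3 .$$

*In particular, $\bar S\le CL^2$ whenever $\hat\alpha+\eta\ge a/2$.*

**Proof:** Define

$$\vartheta=\min(1,a/w),\qquad \ell=1+\log\frac1{\vartheta w},\qquad \rho=\frac{Aq}{\vartheta w},\qquad M=\int zz^Td\rho .$$

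Then $D/w=\vartheta M$. As $\vartheta w=\min(a,w)$, the measure $\rho$ has mass at most one, and

$$\rho\le e^{\ell-N}q,\qquad\rho\le e^\kappa\rho_0,\qquad\log(1/a)\le\ell.\tag{6}$$

Since $w\ge\eta$, we have $\ell\le2L+\log(1/\vartheta)$. Thus

$$\vartheta\ell^2\le CL^2,\qquad\vartheta\ell^6\le CL^6.\tag{7}$$

The first bound in (6) gives $\rho\{N>\ell+r\}\le e^{-r}$ for $r\ge0$, so

$$\int N^2d\rho\le C\ell^2.\tag{8}$$

Let $\Lambda^{-1/2}M\Lambda^{-1/2}$ have eigenvalues $b_1\ge\dots\ge b_d$ and orthonormal eigenvectors $v_j$. Put $k=\min(d,\lceil1+\kappa\rceil)$, and let $\xi=(v_j^T\Lambda^{-1/2}z)_{j\le k}$. Under $\rho_0$ this vector is isotropic and log-concave. Hölder's inequality with $p=2+2\kappa$, together with (6) and (F4), gives

$$\sum_{j\le k}b_j=\int|\xi|^2d\rho\le\Big(e^\kappa\int|\xi|^pd\rho_0\Big)^{2/p}\le C\{k+(1+\kappa)^2\}.$$

Hence $b_j\le C(1+\kappa)$ for $j>k$. Write $M=\sum_jm_jm_j^T$ with $m_j=b_j^{1/2}\Lambda^{1/2}v_j$. For every unit vector $n$,

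$$\lambda_{\min}(M)^{1/2}\le\Big\{\sum_{j\le k}(n^Tm_j)^2\Big\}^{1/2}+C(1+\kappa)^{1/2}|\Lambda^{1/2}n|.\tag{9}$$

We integrate (9) against $\mu$. By Lemma 1(d), the last term contributes at most $C(1+\kappa)^{1/2}\ell$. The first term on the right contributes $EN(\zeta)/c_0$, where $\zeta=\sum_{j\le k}Z_jm_j$.

As $N$ is a norm, for each $\zeta$ there is a vector $\theta$ with $\theta^T\zeta=N(\zeta)$ and $|\theta^Tz|\le N(z)$ for all $z$. By Cauchy-Schwarz and (8),

$$N(\zeta)^2\le\Big(\sum_{j\le k}Z_j^2\Big)\,\theta^TM\theta\le C\ell^2\sum_{j\le k}Z_j^2 .$$

So this contribution is at most $C\sqrt k\,\ell$. We conclude that $P^2\lambda_{\min}(M)\le C(1+\kappa)\ell^2$.

By (3), $w\bar\tau^*\ge2/\{\vartheta\lambda_{\min}(M)\}$. The first assertion now follows from (7), and the second from Lemma 2. ■

By Lemma 1(b), one effective sample of the slowest linear statistic therefore costs at least $cd/L^3$ forward model times.

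### 3.4. Individual statistics

Theorem 1 does not exclude a large gain for one chosen statistic. Such a gain could arise if a few directions caused almost all rejections, since a cheap first step could then discard bad increments in those directions. The next lemma limits this possibility in isotropic coordinates.

LEMMA 3. *Let $U$ be a subspace of dimension $r\ge1$, and let $W=U^\perp$. Then*

$$P\le C\{\sqrt d+r+r\log(2r)\,P_W\}.$$

*In particular, $P\le Cd$.*

**Proof:** Put $\bar V=\pi(V)$ and $\Omega=\{V\le\bar V+4\sqrt d\}$. For a unit vector $\theta$ let $\mathcal A_\theta=\Omega\cap\{\theta^Tx\ge1/10\}$. By (F2) and (F3),

$$\pi(\mathcal A_\theta)\ge1/e-1/10-1/16>1/5 .$$

Let $\Delta=C_1r\log(2r)$. Take a $1/(40\Delta)$-net of the unit sphere of $U$ with at most $(120\Delta)^r$ points. Let $\mathcal G$ consist of the points $x$ with $\pi(x)>0$ such that

$$V(x)\ge\bar V-4\sqrt d,\qquad|\Pi_Ux|\le\Delta,\qquad\mathrm{dist}(x,\mathcal A_\theta)\le\Delta\ \text{ for all $\theta$ in the net}.$$

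Chebyshev's inequality, (F5) and a union bound give $\pi(\mathcal G)\ge1/2$ for a large universal $C_1$.

For $x\in\mathcal G$, consider the compact convex set

$$T(x)=\{\Pi_Ux':x'\in\Omega,\ |x'-x|\le\Delta\}.$$

Its points have norm at most $2\Delta$. Its support function is at least $1/10$ on the net, and hence at least $1/20$ on the whole unit sphere of $U$. Thus $T(x)\supseteq B_U/20$.

Define

$$\lambda=\frac1{2(\Delta P_W+\sqrt d+r)},\qquad\psi(x)=\max_{y\in2\lambda\Delta B_W}\pi(x+y),\qquad Jx=x-\lambda\Pi_Ux .$$

The function $\psi$ is log-concave, with level sets $\Omega_u+2\lambda\Delta B_W$. Lemma 1(c) gives $\int\psi\le e$.

Let $x\in\mathcal G$ and $|z|\le\lambda/20$. Choose $x'\in\Omega$ with $|x'-x|\le\Delta$ and $\Pi_Ux'=\Pi_Uz/\lambda$. The point $x''=(1-\lambda)x+\lambda x'$ satisfies

$$V(x'')\le V(x)+8\lambda\sqrt d\le V(x)+4,$$

$$x''-(Jx+z)=\lambda\Pi_W(x'-x)-\Pi_Wz\in2\lambda\Delta B_W .$$

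It follows that $\psi(Jx+z)\ge e^{-4}\pi(x)$.

Put $p(\epsilon)=\int\inf_{|z|\le\epsilon}\psi(x+z)\,dx$. Since $\det J=(1-\lambda)^r\ge1/2$, we have shown that $p(\lambda/20)\ge e^{-4}/4$.

On the other hand, $p(\epsilon)$ is the integral against $e^{-u}du$ of the volumes of the inner parallel bodies of the level sets of $\psi$. It is log-concave by (F1). Its right derivative at zero is minus the perimeter of $\psi$. That perimeter is at least $P$, because surface area is monotone under inclusion of convex bodies. Thus

$$p(\epsilon)\le p(0)\exp\{-\epsilon P/p(0)\}\le e\exp(-\epsilon P/e).$$

Taking $\epsilon=\lambda/20$ gives $P\le C/\lambda$, as required. The last assertion is the case $U=\mathbb R^d$. ■

THEOREM 2. *Let $\pi$ be log-concave. Consider Algorithm 1 with increments $N(0,s^2\,\mathrm{Cov}_\pi)$ for any $s>0$, and with any approximation. Then $S(h)\le CL^6$ for every linear statistic $h$.*

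**Proof:** We keep the notation of the proof of Theorem 1. The relative entropy of $\rho_0$ with respect to $q$ is at most $\log(1/a)\le\ell$. A Gaussian maximizes entropy for a given covariance, so the eigenvalues $\lambda_j$ of $\Lambda/s^2$ satisfy

$$\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)\le\ell .$$

The number $r$ of them below $1/4$ is therefore at most $4\ell$. Let $W$ be spanned by the other eigenvectors. Then $|\Lambda^{1/2}n|\ge s|\Pi_Wn|/2$, and Lemma 1(d) and (b) give

$$P_W\le6\ell/s,\qquad d\le r+3P_W^2 .$$

Suppose that $s\le1$. Lemma 3, or the identity $P=P_W$ if $r=0$, gives $sP\le C\ell^2\log(2\ell)$. The bound $\rho\le e^\ell q$ and the Gaussian tail of $v^Tz$ give $v^TMv\le Cs^2\ell$.

Suppose instead that $s>1$. Then $P\le Cd\le C\ell^2$. Lemma 1(b) and (8) give $v^TMv\le C\ell^2$.

In both cases $P^2v^TMv\le C\ell^6$. By (3) and (7), $w\tau^*(h)\ge cP^2/L^6$. Now apply Lemma 2. ■

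### 3.5. Jump distance

For squared jump distance we can allow any symmetric increments, including randomly chosen block or single-site updates. Define

$$S_0(\eta)=\frac{e^2}4\max_{l\ge2}\frac{l^2}{1+\eta e^l}.$$

As $\eta\to0$, $S_0(\eta)\sim(e^2/4)\log^2(1/\eta)$.

THEOREM 3. *Let $\pi$ be log-concave. For Algorithm 1 with any symmetric $q$ and any approximation, there is a symmetric increment law $q'$ whose MH chain has jump matrix*

$$D'\succeq\frac{D}{w\,S_0(\eta)}.$$

*For each $\eta$, the constant $S_0(\eta)$ cannot be reduced.*

**Proof:** Write $O(z)=e^{-l}$ and put $\theta(z)=\min(1,2/l)$, with $\theta=0$ when $O(z)=0$. Since $A\le O$, we have $A/(A+\eta)\le1/(1+\eta e^l)$.

If $l\ge2$, log-concavity gives $\theta^2O(\theta z)\ge4e^{-2}/l^2$. If $l<2$, then $\theta^2O(\theta z)=e^{-l}$, and $e^l/(1+\eta e^l)$ is at most its value at $l=2$. In both cases

$$A(z)\le S_0(\eta)\,\theta^2O(\theta z)\{A(z)+\eta\}.$$

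Let $q'$ be the law of $\theta(z)z$, where $z$ is drawn from the measure $(A+\eta)q$ after normalization. That measure has mass at most $w$. Multiplying the last display by $zz^T$ and integrating against $q$ proves the bound.

For sharpness, take the standard exponential distribution on $\mathbb R$, for which $O(z)=e^{-|z|}$. Every symmetric random walk MH chain has $D'\le4e^{-2}$. An exact approximation with increments $\pm l$ has $D/w=l^2/(1+\eta e^l)$. ■

## 4. Examples

### 4.1. A cube attains the squared logarithm

We take $\pi^*_x=\pi$, which is what each of Approximations 1–5 becomes when the ROM has no error. Then $\hat\alpha=a$ and $\kappa=0$. In the cost model (1) every MH proposal is charged, so the support of $\pi$ should be thought of as determined by the forward model.

THEOREM 4. *Let $\pi$ be uniform on $[0,1]^d$, with $d\ge e^{C_2L}$ for a sufficiently large universal $C_2$. With the exact approximation and increments $N(0,s^2I)$, where $s=L/d$, we have $S(h)\ge cL^2$ for every linear $h$. Also $\bar S\ge cL^2$.*

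**Proof:** In isotropic coordinates $P=d/\sqrt3$, so $\tau(h)\ge cd^2$ by Lemma 2.

In one dimension, put $k(x)=\int_0^1\gamma_s(x-y)\,dy\in[1/3,1]$ and $a_1=\int_0^1k$. Since $s$ is small, $a_1\ge1-0.8s\ge e^{-s}$. Hence $a=a_1^d\ge e^{-L}\ge\eta/4$, and $w\le5a$. It suffices to prove $\tau^*(h)\le C/(as^2)$.

Let $\nu_1$ have density $k/a_1$ on $[0,1]$, and define

$$Tg(x)=\frac1{k(x)}\int_0^1\gamma_s(x-y)g(y)\,dy,\qquad b=\frac{a_1}k.$$

The Markov operator $T$ is self-adjoint and positive semidefinite on $L^2(\nu_1)$. Denote its Dirichlet form by $\mathcal E_1$. Norms and inner products below refer to $\nu_1$.

The Dirichlet form of Algorithm 1 is $a$ times that of $T^{\otimes d}$, and $d\pi/d\nu_1^{\otimes d}=\prod_ib(x_i)$. Put $h_1(x)=\sqrt{12}(x-\tfrac12)$. For every standardized linear $h$, (2) gives

$$\tau^*(h)+1=\frac2a\sum_{n\ge0}\langle h_1b,T^n(h_1b)\rangle\,\langle b,T^nb\rangle^{d-1}.\tag{10}$$

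The cross terms between coordinates vanish by reflection symmetry.

Inequality (5), with $\Omega_u$ replaced by $[0,1]$, gives

$$\|g-Tg\|_2^2+s^2\|(Tg)'\|_2^2\le2\mathcal E_1(g).$$

The oscillation of $Tg$ is therefore at most $C\mathcal E_1(g)^{1/2}/s$. It follows that $T$ has spectral gap at least $cs^2$. Since $h_1b$ is bounded and has mean zero, $\langle h_1b,T^n(h_1b)\rangle\le C(1-cs^2)^n$.

The function $b-1$ is also bounded with mean zero, and $\|b-1\|_1\le2(1-a_1)/a_1\le Cs$. Splitting $g$ as $(g-Tg)+Tg$ gives $|\langle b-1,g\rangle|\le C\mathcal E_1(g)^{1/2}$. By the variational formula,

$$\sum_{n\ge0}\langle b-1,T^n(b-1)\rangle\le C.$$

These terms are nonnegative and nonincreasing, and the first is at most $Cs$. Consequently

$$\langle b,T^nb\rangle\le1+C\min\{s,1/(n+1)\}.$$

The terms of the sum in (10) with $n<d$ total at most $Cde^{CL}$. The remaining terms total at most $C/s^2$. For $C_2$ large we have $de^{CL}\le d^2/L^2=1/s^2$, which completes the proof. ■

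### 4.2. Log-concavity and covariance adaptation are both needed

First let $\pi$ be uniform on $[-1-\eta,-1]\cup[1,1+\eta]$. At every Gaussian scale, MH switches interval with probability at most $C\eta$. So $D\le C\eta$, and its IACT for $h(x)=x$ is at least $c/\eta$ by (3), which does not use log-concavity.

Now run Algorithm 1 with the exact approximation and $N(0,1)$ increments. It has $\hat\alpha\le C\eta$, and its kernel dominates $c\eta\pi$. Hence $\tau^*\le C/\eta$ and $w\tau^*\le C$. The speed-up over every Gaussian random walk is at least $c/\eta$.

Next let $\pi$ be uniform on the rectangle $[0,1]\times[0,\eta]$, which is log-concave. With spherical increments $N(0,s^2I)$, the mean squared jump of the first coordinate is at most $\min(s^2,1)\min(1,\eta/s)\le\eta$. The same argument gives a speed-up of at least $c/\eta$ over every spherical Gaussian random walk. By Theorem 1, all but a polylogarithmic part of this gain is also available from AM without a ROM.

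## 5. Discussion

On log-concave posteriors the two adaptive parts of ADAMH compete for the same gain. Once the proposal covariance has been learned, a cheap first step can buy only polylogarithmically more. In the regime $\hat\alpha+\eta\ge a/2$, Theorems 1 and 4 show that the largest possible value of $\bar S$ has order exactly $\log^2(e+1/\eta)$. An error-free ROM already attains this order.

The constants in Theorems 1 and 2 are not explicit, but that of Theorem 3 is.

| $\eta$ | $0.11$ | $0.03$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
| $1/\eta$ | $9.1$ | $33$ | $10^3$ | $10^6$ |
| $S_0(\eta)$ | $5.2$ | $11.4$ | $47.6$ | $229$ |

The first two columns are the cost ratios in the geothermal studies of Cui et al. (2011), whose estimated speed-ups were $4.1$ and $7.7$. This comparison is only indicative, since those posteriors are not known to be log-concave and the baseline there is different.

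Two exponents remain undetermined. For approximations that reject far more than MH would, the best exponent of $L$ in Theorem 1 lies between $2$ and $3$. For a single linear statistic in Theorem 2, it lies between $2$ and $6$. Our results also do not cover the transient phase of adaptation, deterministic sweeps, gradient-based proposals, or the use of many ROM steps between forward model runs (Lykkegaard et al., 2023). Further large gains on log-concave problems would have to come from changes of this kind, rather than from a better error model alone.
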